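\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\be}{\bm{\eta}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{Mode Connectivity under Data Heterogeneity without Mean-Field Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) produces different global models when data are split differently among clients.
For two-layer networks with $N$ neurons, Zhou, Zhang and Tsang showed that such models are, with high probability, joined by a low-loss path of seven line segments.
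Their proof rests on a mean-field approximation of training.
We prove their theorem with one variance computation.
A single choice of signs splits the neurons into two groups, one representing the first model and the other the second.
This joins any two networks with bounded activations by five segments with error $O(1/\sqrt N)$, however they were trained.
We also give a short proof of the accompanying dropout bound from the exchangeability of the neurons, which reduces its dependence on the training time from exponential to logarithmic.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) \cite{mcmahan} builds a global model by averaging models trained on the private data of several clients.
The resulting solution, or global mode, depends on how heterogeneous these data are.
Mode connectivity \cite{garipov,draxler} compares two solutions by asking how far the loss must rise on a path between them.

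The main theorem of Zhou, Zhang and Tsang \cite[Theorem 2]{zhou} answers this question for two-layer networks with $N$ neurons in $\R^D$.
Consider two runs with step size $\varepsilon$, time horizons $T,T'\ge1$ and heterogeneity levels $h,h'\ge1$.
The theorem states that, with probability at least $1-e^{-z^2}$, every iterate of the first run is joined to every iterate of the second by seven line segments, with connectivity error
\begin{multline}\label{eq:oldC}
Ce^{C\max(T,T')}\sqrt{\max(h,h')}\,\bigg(\frac{\sqrt{\log N}+z}{\sqrt N}\\
+\sqrt{\varepsilon}\big(\sqrt{D+\log N}+z\big)\bigg).
\end{multline}
Its proof passes from stochastic gradient descent (SGD) to a partial differential equation (PDE) through four approximation results adapted from \cite{mei19}.
It then deduces dropout stability uniformly in time, and finally builds the path.

In that proof, the neurons to be dropped are fixed before training.
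A path, however, may be chosen after its endpoints are known.
We use this freedom to remove training from the argument.
The contributions are as follows:
\begin{itemize}
\item We prove the connectivity theorem in a few lines, with no auxiliary lemma (Theorem~\ref{thm:conn}). The path has five segments, its error is $O(1/\sqrt N)$, and it exists for every pair of endpoints.
\item We reprove the dropout bound \cite[Theorem 1]{zhou} in a sharper form (Theorem~\ref{thm:drop}), although connectivity no longer needs it. The only result we import is Hoeffding's inequality.
\end{itemize}

\section{Related Works}

\textbf{Mode connectivity.}
Kuditipudi et al.\ \cite{kuditipudi} showed that dropout-stable networks are connected.
Our path is made of their two moves: interpolating the output weights, and repositioning neurons whose output weight is zero.
They also applied random dropout to fixed deep networks, obtaining ten segments under a noise-stability hypothesis.
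This is the earlier argument closest to ours.
We use complementary dropout patterns at the two endpoints, so that one second moment controls both and no neuron has to be copied to another position.

Nguyen, Br\'echet and Mondelli \cite{nguyen} bound the barrier between arbitrary endpoints by the losses of optimized subnetworks.
Freeman and Bruna \cite{freeman} and Baturin \cite{baturin} treat arbitrary endpoints of regularized shallow ReLU networks by merging nearby neurons, at rates whose exponents deteriorate with the dimension.
Baturin also uses sampling to produce a narrow reference network.

\textbf{Mean-field theory.}
Quantitative approximations of SGD by a PDE were developed in \cite{mei18,mei19}.
Shevchenko and Mondelli \cite{shevchenko} derived dropout stability and a seven-segment path from them in centralized training, and \cite{zhou} carries this argument over to FL.
These are the only earlier proofs of bounds of the form \eqref{eq:oldC} that we know.
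It is well known that SGD keeps the neurons exchangeable, and Guillin, Nectoux and Stos \cite{guillin}, for example, use this fact within a mean-field coupling.
We use it to compare a network directly with its own subnetwork.

\textbf{Sampling arguments.}
Sparsifying an average in a Hilbert space by a variance computation is Maurey's method \cite{pisier}, which was applied to neural networks in \cite{jones,barron}.
Our passage from fixed times to all times follows the first-passage proof of Ottaviani's inequality \cite[Proposition A.1.1]{vdv}.
Both arguments are given in full below.

\section{Preliminaries}

\textbf{Two-layer networks.}
Let $(\bx,y)\sim\mathbb{P}$ follow the global data distribution, that is, the mixture of the client distributions.
We write $\|\cdot\|$ for the norm of $L^2(\mathbb{P})$ and $\|\cdot\|_2$ for the Euclidean norm.
A neuron $\bw\in\R^D$ computes the function $\sigma_{\bw}=\sigma(\cdot\,;\bw)$.
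For neurons $\bt=(\bt_1,\dots,\bt_N)$ and rescaling factors $\ba\in\R^N$, put
\begin{equation}\label{eq:net}
f_{\ba,\bt}=\frac1N\sum_{i=1}^N a_i\sigma_{\bt_i},\qquad
\cL_N(\ba,\bt)=\|y-f_{\ba,\bt}\|^2 .
\end{equation}
A trained model has $\ba=\one$, and we then write $f_{\bt}$ and $\cL_N(\bt)$.
Throughout, $z\ge0$ and $N\ge2$. The latter is implicit in \cite{zhou}, whose proof keeps $\lfloor N/2\rfloor$ neurons.

\textbf{Mode connectivity.}
We use the following two notions from \cite{kuditipudi,shevchenko,zhou}.
\begin{definition}\label{def:conn}
(Mode connectivity). Models $\bt$ and $\bt'$ are $\varepsilon_{\rm C}$-connected if some continuous path from $(\one,\bt)$ to $(\one,\bt')$ has loss at most $\max(\cL_N(\bt),\cL_N(\bt'))+\varepsilon_{\rm C}$ at each of its points.
\end{definition}
The factors $a_i$ may vary along the path, exactly as they do on the seven segments of \cite{zhou}.
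Proposition~\ref{prop:frozen} describes what happens if they are held fixed.

\begin{definition}\label{def:drop}
(Dropout stability). For a nonempty set $\cA\subseteq[N]$, let $f_{\bt,\cA}=|\cA|^{-1}\sum_{i\in\cA}\sigma_{\bt_i}$. The model $\bt$ is $\varepsilon_{\rm D}$-dropout stable for $\cA$ if
$\big|\cL_N(\bt)-\|y-f_{\bt,\cA}\|^2\big|\le\varepsilon_{\rm D}$.
\end{definition}

\textbf{Federated learning.}
In \cite{zhou}, the effect of data heterogeneity on the averaged model is represented by Gaussian noise.
The global mode thus follows the noisy SGD recursion
\begin{multline}\label{eq:sgd}
\bt_i^{\tau+1}=\bt_i^\tau+2s_\tau\big(y^\tau-f_{\bt^\tau}(\bx^\tau)\big)\nabla_{\bw}\sigma(\bx^\tau;\bt_i^\tau)\\
+\gamma_\tau\bm{g}_i^\tau ,
\end{multline}
with deterministic $s_\tau$ and $\gamma_\tau$.
As in the model of \cite{mei19} invoked there, the initial neurons $\bt_i^0\sim\rho_0$, the samples $(\bx^\tau,y^\tau)\sim\mathbb{P}$ and the noises $\bm{g}_i^\tau\sim\mathcal N(0,\bm{I}_D)$ are mutually independent.
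Only Theorem~\ref{thm:drop} relies on this model.

\section{Mode Connectivity Analysis under Data Heterogeneity}

We work with three assumptions, in which $B\ge1$ is a constant.
The letter $C$ denotes constants that depend only on $B$.

\begin{assumption}\label{as:bound}
$|y|\le B$ and $|\sigma(\bx;\bw)|\le B$.
\end{assumption}

\begin{assumption}\label{as:reg}
For all $\bw,\bw'$ and all unit vectors $\bm{e}$, we have
$\E\langle\bm{e},\nabla_{\bw}\sigma(\bx;\bw)\rangle^2\le B^2$ and
$\|\sigma_{\bw}-\sigma_{\bw'}\|\le B\|\bw-\bw'\|_2$.
\end{assumption}

\begin{assumption}\label{as:step}
$0\le s_\tau\le B\varepsilon$ and $D\gamma_\tau^2\le B\varepsilon h$, where $0<\varepsilon\le1$ and $h\ge1$.
\end{assumption}

All three follow from the hypotheses of \cite{zhou}, with $B$ depending only on the constants in Assumptions 1--3 there.
That paper assumes bounded labels and activations and a sub-Gaussian gradient, which gives Assumption~\ref{as:bound} and the first half of Assumption~\ref{as:reg}.
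It also assumes that $u(\bw,\bw')=\E[\sigma_{\bw}\sigma_{\bw'}]$ has a $C_3$-Lipschitz gradient.
The function $q=u(\cdot,\bw)-u(\cdot,\bw')$ is then $C_3\|\bw-\bw'\|_2$-Lipschitz, so
\[
\|\sigma_{\bw}-\sigma_{\bw'}\|^2=q(\bw)-q(\bw')\le C_3\|\bw-\bw'\|_2^2 .
\]
Finally, it takes $h=h(\alpha)\ge1$, where $\alpha$ is the heterogeneity parameter, and $s_\tau=\varepsilon\xi(\tau\varepsilon)$ with $\xi$ bounded.\footnote{The prefactor is printed as $\alpha$ in \cite[Assumption 1]{zhou}. We read it as the step size $\varepsilon$, in agreement with \cite{mei18} and with the text after \cite[Lemma 1]{zhou}. Theorem~\ref{thm:conn} does not depend on this reading.}
Its noise has $D\gamma_\tau^2=8s_\tau^3\varepsilon h$, or $\gamma_\tau=0$ at aggregation steps, and so meets Assumption~\ref{as:step}.

The following sampling bound takes the place of the mean-field approximation.

\begin{lemma}\label{lem:sample}
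(Subnetworks are samples.) Let Assumption~\ref{as:bound} hold, and let the law of $\bt$ be invariant under permutations of the neurons. For every fixed $\cA\subseteq[N]$ of size $m\ge1$ and every $r>0$,
\[
\Pr\big(\|f_{\bt,\cA}-f_{\bt}\|>r\big)\le3e^{-mr^2/(4B^2)} .
\]
\end{lemma}

Applying it at a number of checkpoints gives dropout stability along the whole trajectory.

\begin{theorem}\label{thm:drop}
(Dropout stability under data heterogeneity.) Let Assumptions \ref{as:bound}--\ref{as:step} hold, let $T\ge1$, and let $\cA\subseteq[N]$ be a set of size $m\ge1$ chosen independently of the run \eqref{eq:sgd}. With probability at least $1-e^{-z^2}$, all iterates $\bt^\tau$ with $\tau\le T/\varepsilon$ are $\varepsilon_{\rm D}$-dropout stable for $\cA$, where
\begin{equation}\label{eq:newD}
\varepsilon_{\rm D}=C\,\frac{\sqrt{\log\big(m(T+h+\varepsilon D)\big)}+z}{\sqrt m}.
\end{equation}
\end{theorem}

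The bound stated in \cite[Theorem 1]{zhou} is
\begin{equation}\label{eq:oldD}
Ce^{CT}\sqrt h\bigg(\frac{\sqrt{\log m}+z}{\sqrt m}+\sqrt\varepsilon\big(\sqrt{D+\log N}+z\big)\bigg).
\end{equation}
The logarithm in \eqref{eq:newD} is at most $\log m+2Th+\varepsilon D$.
If $m\ge2$ or $z\ge1$, then $\sqrt{\log m}+z\ge\sqrt{\log2}$, so \eqref{eq:newD} is at most
\[
3C\sqrt{Th}\bigg(\frac{\sqrt{\log m}+z}{\sqrt m}+\sqrt{\varepsilon D}\bigg),
\]
and \eqref{eq:oldD} follows.
For $m=1$ and small $z$, the bound \eqref{eq:oldD} is false as printed; see the last example in the appendix.
For $\varepsilon>1$ it is trivial, since both losses lie in $[0,4B^2]$.

We now state the main result. Its proof uses neither Lemma~\ref{lem:sample} nor Theorem~\ref{thm:drop}.

\begin{theorem}\label{thm:conn}
(Mode connectivity under data heterogeneity.) Under Assumption~\ref{as:bound}, any two models $\bt,\bt'\in(\R^D)^N$ are $\varepsilon_{\rm C}$-connected by a path of five line segments, where
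\[
\varepsilon_{\rm C}=\frac{8B^2}{\sqrt N}.
\]
\end{theorem}

Theorem~\ref{thm:conn} contains \cite[Theorem 2]{zhou}.
It holds for all pairs of models, and hence for all pairs of iterates of any two runs.
With $C=10B^2$, the quantity \eqref{eq:oldC} is at least $10B^2\sqrt{\log2}/\sqrt N>8B^2/\sqrt N$.
Five segments can be subdivided into seven.

The next statement explains the role of the rescaling factors. Neither theorem depends on it.

\begin{proposition}\label{prop:frozen}
(Paths without rescaling.) Suppose that paths are required to keep $\ba=\one$.
(i) Under Assumption~\ref{as:bound}, any two models are $12B^2/N$-connected by $N$ segments.
(ii) There is an instance satisfying the hypotheses of \cite{zhou} in which seven segments cannot achieve \eqref{eq:oldC}.
\end{proposition}

Thus the error bound \eqref{eq:oldC} holds with or without the factors, while the claim about seven segments requires them.
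All proofs are in the appendix.

\section{Discussion and Future Work}

The connectivity bound of \cite{zhou} is a consequence of the $1/N$ scaling and the boundedness of the neurons.
It therefore holds for the actual iterates of federated averaging, without a Gaussian model of heterogeneity, and for client modes as well as global modes.
The factor $\sqrt{\max(h,h')}$ in \eqref{eq:oldC} is unnecessary.
This is consistent with the experiments of \cite{zhou}, which measure the effect of heterogeneity on straight paths and on paths with one bend.

The ReLU activation is named in \cite{zhou}, although it does not meet the boundedness hypothesis made there.
Our proof of Theorem~\ref{thm:conn} still applies to it, with $B$ depending on the endpoints.
Indeed, the proof uses only $\|y\|\le B$ and $N^{-1}\sum_i\|\sigma_{\bt_i}\|^2\le B^2$, together with the same bound for $\bt'$.
For ReLU we also have $a\sigma_{\bw}=\sigma_{a\bw}$ when $a\ge0$, so replacing each $(a_i,\bt_i)$ by $a_i\bt_i$ turns our path into three segments without rescaling factors.

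Two directions remain:
\textit{i}) proving lower bounds on the linear-interpolation barrier that grow with heterogeneity;
\textit{ii}) extending Theorem~\ref{thm:drop} to the trained output weights and the deep networks considered in \cite{shevchenko}.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{garipov} T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov, and A. G. Wilson, ``Loss surfaces, mode connectivity, and fast ensembling of DNNs,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{draxler} F. Draxler, K. Veschgini, M. Salmhofer, and F. Hamprecht, ``Essentially no barriers in neural network energy landscape,'' in \emph{Proc. ICML}, 2018.
\bibitem{zhou} T. Zhou, J. Zhang, and D. H. K. Tsang, ``Mode connectivity and data heterogeneity of federated learning,'' arXiv:2309.16923, 2023.
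\bibitem{mei19} S. Mei, T. Misiakiewicz, and A. Montanari, ``Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit,'' in \emph{Proc. COLT}, 2019.
\bibitem{kuditipudi} R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, S. Arora, and R. Ge, ``Explaining landscape connectivity of low-cost solutions for multilayer nets,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{nguyen} Q. Nguyen, P. Br\'echet, and M. Mondelli, ``When are solutions connected in deep networks?'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{freeman} C. D. Freeman and J. Bruna, ``Topology and geometry of half-rectified network optimization,'' in \emph{Proc. ICLR}, 2017.
\bibitem{baturin} S. Baturin, ``From approximation rates to loss-landscape barrier decay in shallow ReLU networks,'' arXiv:2602.17596, 2026.
\bibitem{mei18} S. Mei, A. Montanari, and P.-M. Nguyen, ``A mean field view of the landscape of two-layer neural networks,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 115, pp. E7665--E7671, 2018.
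\bibitem{shevchenko} A. Shevchenko and M. Mondelli, ``Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks,'' in \emph{Proc. ICML}, 2020.
\bibitem{guillin} A. Guillin, B. Nectoux, and P. Stos, ``Uniform-in-time concentration in two-layer neural networks via transportation inequalities,'' arXiv:2603.01842, 2026.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, exp. 5, 1980--1981.
\bibitem{jones} L. K. Jones, ``A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training,'' \emph{Ann. Statist.}, vol. 20, pp. 608--613, 1992.
\bibitem{barron} A. R. Barron, ``Universal approximation bounds for superpositions of a sigmoidal function,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, pp. 930--945, 1993.
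\bibitem{vdv} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\bibitem{anokhin} I. Anokhin and D. Yarotsky, ``Low-loss connection of weight vectors: distribution-based approaches,'' in \emph{Proc. ICML}, 2020.
\end{thebibliography}

\appendices
\section{Proof}

If $f$, $g$ and $y$ are bounded by $B$, factoring the difference of squares gives
\begin{equation}\label{eq:lip}
\big|\,\|y-f\|^2-\|y-g\|^2\big|\le4B\|f-g\| .
\end{equation}

\subsection{Proof of Lemma \ref{lem:sample}}
\begin{proof}
Hoeffding's inequality for sampling without replacement \cite[Theorem 2 and Section 6]{hoeffding} says the following.
Given $N$ numbers in $[-B,B]$, the average over a uniformly random set of $m$ indices differs from the full average by more than $r$ with probability at most $2e^{-mr^2/(2B^2)}$.

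By permutation invariance, replacing $\cA$ with a uniformly random $m$-set independent of $\bt$ does not change the law of $X=f_{\bt,\cA}-f_{\bt}$.
Make this replacement, fix $\bx$, and apply Hoeffding's inequality conditionally on $\bt$.
The variable $Z(\bx)=mX(\bx)^2/(4B^2)$ satisfies $\Pr(Z(\bx)>t)\le2e^{-2t}$, so
\[
\E e^{Z(\bx)}=1+\int_0^\infty e^t\Pr(Z(\bx)>t)\,dt\le3 .
\]
Jensen's inequality in $\bx$ and Fubini's theorem give $\E\exp\big(m\|X\|^2/(4B^2)\big)\le3$.
The claim follows from Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:drop}}
\begin{proof}
Condition on $\cA$, and put
\[
n=\lfloor T/\varepsilon\rfloor,\quad H=T+h+\varepsilon D,\quad X_\tau=f_{\bt^\tau,\cA}-f_{\bt^\tau}.
\]
Let $\cF_\tau$ be the $\sigma$-algebra generated by $\bt^0,\dots,\bt^\tau$.

\textbf{At a fixed time,} Lemma~\ref{lem:sample} applies to $X_\tau$.
Indeed, permuting the index $i$ in the initial neurons and the noises preserves their joint law, and by \eqref{eq:sgd} it permutes the neurons of $\bt^\tau$ in the same way.

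\textbf{Over a short time,} $X_\tau$ moves little.
The residual in \eqref{eq:sgd} is at most $2B$ in absolute value.
By Assumptions \ref{as:reg} and \ref{as:step}, the increment $\Delta=\bt_i^{\tau+1}-\bt_i^\tau$ therefore satisfies
\begin{align*}
\|\E[\Delta\mid\cF_\tau]\|_2&\le4B^3\varepsilon,\\
\E[\|\Delta\|_2^2\mid\cF_\tau]&\le16B^6\varepsilon^2D+B\varepsilon h .
\end{align*}
For the first bound we test against a unit vector, and for the second we sum over the $D$ coordinates.
Let $0\le\tau\le t\le n$ and $k=t-\tau$.
Split each of the $k$ increments into its conditional mean and a martingale difference.
The martingale differences are orthogonal, so
\begin{align*}
\E\big[\|\bt_i^t-\bt_i^\tau\|_2^2\mid\cF_\tau\big]
&\le Ck\varepsilon\,(k\varepsilon+\varepsilon D+h)\\
&\le CH^2k/n ,
\end{align*}
where we used $k\varepsilon\le T$ and $\varepsilon\le H/n$.
Now $X_\tau$ is a difference of two averages of the functions $\sigma_{\bt_i^\tau}$, and $\bw\mapsto\sigma_{\bw}$ is $B$-Lipschitz.
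Hence, for some $C_0\ge1$ depending only on $B$,
\begin{equation}\label{eq:inc}
\E\big[\|X_t-X_\tau\|^2\mid\cF_\tau\big]\le C_0H^2(t-\tau)/n .
\end{equation}

\textbf{To cover all times,} let $J=\lceil2C_0mH^2\rceil$ and take the checkpoints $t_j=\lfloor jn/J\rfloor$ for $j\in[J]$, with repetitions allowed.
For an integer $0\le\tau\le n$, let $t(\tau)=t_j$, where $j\in[J]$ is the least index with $jn/J\ge\tau$.
Then $0\le t(\tau)-\tau\le n/J$.
By \eqref{eq:inc} and Markov's inequality, the event
\[
G_\tau=\big\{\|X_{t(\tau)}-X_\tau\|\le m^{-1/2}\big\}
\]
satisfies $\Pr(G_\tau\mid\cF_\tau)\ge1/2$.

Let $E_\tau\in\cF_\tau$ be the event that $\tau$ is the first time at which $\|X_\tau\|>r+m^{-1/2}$.
These events are disjoint, and $\|X_{t(\tau)}\|>r$ on $E_\tau\cap G_\tau$.
Therefore
\begin{align*}
\sum_{\tau=0}^n\Pr(E_\tau)&\le2\sum_{\tau=0}^n\Pr(E_\tau\cap G_\tau)\\
&\le2\Pr\Big(\max_{j\in[J]}\|X_{t_j}\|>r\Big)\le6Je^{-mr^2/(4B^2)},
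\end{align*}
by Lemma~\ref{lem:sample}.
The choice $r=2B\sqrt{(\log(6J)+z^2)/m}$ makes the right side equal to $e^{-z^2}$.
Outside the events $E_\tau$, inequality \eqref{eq:lip} bounds every dropout error by $4B(r+m^{-1/2})$.
Since $mH\ge2$, we have $1\le\log(6J)\le C\log(mH)$, and \eqref{eq:newD} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conn}}
\begin{proof}
Let $\be\in\{-1,1\}^N$ be uniformly random. Cross terms have mean zero, so
\begin{align*}
\E\big[\|f_{\be,\bt}\|^2+\|f_{\be,\bt'}\|^2\big]
&=\frac1{N^2}\sum_{i=1}^N\big(\|\sigma_{\bt_i}\|^2+\|\sigma_{\bt_i'}\|^2\big)\\
&\le2B^2/N .
\end{align*}
Fix an $\be$ for which $\|f_{\be,\bt}\|$ and $\|f_{\be,\bt'}\|$ are both at most $\delta=B\sqrt{2/N}$.
Put $\bo_i=\bt_i$ if $\eta_i=1$ and $\bo_i=\bt_i'$ if $\eta_i=-1$, and take the path
\begin{multline*}
(\one,\bt)\to(\one+\be,\bt)\to(\one+\be,\bo)\\
\to(\one-\be,\bo)\to(\one-\be,\bt')\to(\one,\bt').
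\end{multline*}
The second and fourth segments move only neurons whose factor is zero, so the output is constant on them.
The other three move only the factors, in which the output is linear.
Hence the output stays in the convex hull of
\[
f_{\bt},\qquad f_{\bt}+f_{\be,\bt},\qquad f_{\bt'}-f_{\be,\bt'},\qquad f_{\bt'} .
\]
Let $\ell=\max(\cL_N(\bt),\cL_N(\bt'))\le4B^2$.
These four functions lie in the ball of radius $\sqrt\ell+\delta$ around $y$, and so does their convex hull.
The loss on the path is therefore at most
\[
(\sqrt\ell+\delta)^2\le\ell+4B\delta+\delta^2\le\ell+8B^2/\sqrt N .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:frozen}}
\begin{proof}
(i) We move one neuron at a time, as in the permutation stage of \cite{anokhin}, and choose the order greedily, in the manner of \cite{jones,barron}.
Suppose that the current output is $g$ and that $k\ge1$ neurons remain to be moved.
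Moving neuron $i$ from $\bt_i$ to $\bt_i'$ adds $d_i=(\sigma_{\bt_i'}-\sigma_{\bt_i})/N$ to the output.
For a uniformly random remaining index $i$, the mean of $d_i$ is $(f_{\bt'}-g)/k$ and its variance is at most $4B^2/N^2$.
The mean of $g+d_i$ thus lies on the segment from $g$ to $f_{\bt'}$, so
\[
\E\|y-g-d_i\|^2\le\max\big(\|y-g\|^2,\cL_N(\bt')\big)+4B^2/N^2 .
\]
Choose the best $i$ at each step.
With $\ell$ as above, every vertex of the path then has loss at most $\ell+4B^2/N$.
Within a segment the output changes by at most $2B/N$, which by \eqref{eq:lip} adds at most $8B^2/N$ to the loss.

(ii) Let $D=1$, $y=0$ and $\sigma(\bx;w)=\varphi(w)$, where $\varphi:\R\to[0,1]$ is smooth, $\varphi(\pm2)=0$, and $\varphi(w)=1$ unless $1<|w|<3$.
All derivatives of $\varphi$ are bounded, so the regularity hypotheses of \cite{zhou} hold.
Take $s_\tau=\varepsilon$ and $T=T'=h=h'=z=1$.
Start all neurons at $-2$ in one run and at $2$ in the other.
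As $\varepsilon\to0$, the first iterates converge in probability to these starting points, whose loss is zero.

Consider a seven-segment path from a model with all neurons negative to a model with all neurons positive, and traverse each segment at constant speed in time $1/7$.
Each neuron sweeps a nondegenerate interval containing $0$ on some segment, and $\varphi=1$ on at least a third of any such interval.
The time average of the output is thus at least $1/21$, and the loss is at least $1/441$ somewhere on the path.
In contrast, \eqref{eq:oldC} tends to zero when $\varepsilon\to0$ and then $N\to\infty$.
\end{proof}

\textbf{The case $m=1$ of \eqref{eq:oldD}.}
In the same example, let $\rho_0$ be uniform on $\{0,2\}$, and again let $\varepsilon\to0$ and then $N\to\infty$.
The loss of the first iterate tends to $1/4$ in probability, while the loss of a single retained neuron tends to $0$ or $1$.
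The dropout error thus exceeds $1/8$ with probability tending to one.
The bound \eqref{eq:oldD} tends to $Ce^Cz$, so it fails for every sufficiently small $z>0$.

\end{document}
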